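# Exactness of the Clarke and Michel-Penot Chain Rules for Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty and Lewis gave a single formula for the Clarke and Michel-Penot subdifferentials of the $m$th eigenvalue of a real symmetric matrix. When the matrix depends on parameters and the eigenvalue lies in the interior of its block, the chain rule turns this formula into an inclusion, which may be strict. We characterize the linear spaces of perturbations, containing the identity, for which both subdifferentials obey the formula at every base matrix and every index. For a nonscalar space, this property is stable exactly when a rank condition holds on subspaces of dimensions three and eight. It holds for almost every such space of $N\times N$ matrices of dimension at least $3N/2$, and for infinitely many $N$ no smaller nonscalar space has it stably. The formula also holds at any eigenvalue for which no two orthogonal eigenvectors decouple to first order. This gives both subdifferentials of every Dirichlet eigenvalue of a bounded connected domain, as a function of the potential, of the density or, for smooth domains, of the shape.

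**Keywords:** eigenvalue optimization, Clarke subdifferential, Michel-Penot subdifferential, chain rule, nonsingular bilinear map, shape derivative

## 1. Introduction

The variable in an eigenvalue optimization problem is seldom the matrix itself. It is a vector of weights, a potential or a shape, on which a matrix or an operator depends. Optimality conditions therefore call for the subdifferential of a composite function $\lambda_m\circ F$, where $\lambda_m$ is the $m$th largest eigenvalue and $F$ is smooth.

Hiriart-Urruty and Lewis [12] calculated the Clarke and Michel-Penot subdifferentials of $\lambda_m$ on the space of all symmetric matrices. The two agree, and depend only on the eigenspace. The chain rule then gives an upper estimate for the subdifferentials of $\lambda_m\circ F$. This estimate is known to be exact when the eigenvalue is the first or last of its block, and when the derivative of $F$ produces every quadratic form on the eigenspace. At multiplicity $n$, the first condition leaves out $n-2$ indices. The second needs about $n^2/2$ parameters, and can fail even with infinitely many.

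In this paper we determine for which spaces of perturbations the estimate is always exact, for both subdifferentials. There is just one obstruction: an extreme semidefinite matrix with a one-dimensional kernel, in a compression of the space to a subspace of dimension at least three (Theorem 4.1). Requiring exactness to persist under small changes of the space leads to a rank condition, which need only be tested in dimensions three and eight (Theorem 5.4). For $N\times N$ matrices, $3N/2$ generic parameters suffice (Theorem 5.5). In several standard elliptic problems, unique continuation excludes the obstruction altogether, so the formula holds at every index and multiplicity (Section 6).

The argument starts from the directional derivative, as in [12], but must work with very few matrices. Suppose $G$ is negative semidefinite and $Gx=0$. If the available matrices annihilating $x$ contain a plane, we can turn $G$ into $-G$ without passing through zero. On the way, the eigenvalue belonging to $x$ meets each of the others. Each meeting takes place at a smaller multiplicity, where induction applies. The topology of projective spaces then shows that such a plane is often forced to exist.

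## 2. Subdifferentials and compressions

Let $P$ be a real Banach space, and let $f$ be Lipschitz near a point $p$ of $P$. The Clarke and Michel-Penot directional derivatives are

$$f^\circ(p;h)=\limsup_{q\to p,\ t\to0+}\frac{f(q+th)-f(q)}{t},\qquad f^\diamond(p;h)=\sup_{k\in P}\limsup_{t\to0+}\frac{f(p+tk+th)-f(p+tk)}{t}.$$

They are the support functions of weak-star compact convex sets $\partial^{\rm cl}f(p)\supset\partial^\diamond f(p)$ in $P^*$ (see [4, 15]).

For a Euclidean space $E$, write $\mathbf S(E)$ for the space of symmetric operators on $E$, and put $\mathbf S^N=\mathbf S(\mathbf R^N)$. The *compression* $H_W\in\mathbf S(W)$ of $H$ to a subspace $W$ is obtained by restricting its quadratic form. Given a matrix $A$, let $\mathbf E_m(A)$ be the eigenspace of $\lambda_m(A)$, and let $\hat m$ be the first index with $\lambda_{\hat m}(A)=\lambda_m(A)$. With $E=\mathbf E_m(A)$, Theorems 3.3 and 5.3 of [12] give

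$$\lambda_m'(A;H)=\lambda_{m-\hat m+1}(H_E),\qquad \lambda_m^\circ(A;H)=\lambda_1(H_E).\tag{2.1}$$

Adding a multiple of the identity merely shifts eigenvalues, so we always count it among the perturbations. A *system* is a linear subspace $L\subset\mathbf S(E)$ containing $I$. Its compressions $L_W=\{H_W:H\in L\}$ are again systems. The best sublinear majorant of $\lambda_i$ on $L$, in the sense of [12], is

$$\mu_i^L(G)=\sup_{H\in L}\{\lambda_i(H+G)-\lambda_i(H)\}\qquad(G\in L).\tag{2.2}$$

This function is continuous, satisfies $\mu_i^L(G+cI)=\mu_i^L(G)+c$, and is at most $\lambda_1(G)$ by Weyl's inequality. We call $L$ *tight* if $\mu_i^L=\lambda_1$ on $L$ for every $i$. By [12, Theorem 4.2], the full system $\mathbf S(E)$ is tight.

Now let $F$ be a continuously differentiable map from an open subset of $P$ into $\mathbf S^N$. The formula we study is

$$\partial^\diamond(\lambda_m\circ F)(p)=\partial^{\rm cl}(\lambda_m\circ F)(p)=\operatorname{conv}\{F'(p)^*(xx^T):x\in\mathbf E_m(F(p)),\ \|x\|=1\}.\tag{2.3}$$

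We call $F'(p)P+\mathbf RI$ the *tangent system* of $F$ at $p$.

**Lemma 2.4.** *Let $M$ be the compression of the tangent system to $E=\mathbf E_m(F(p))$, and let $i=m-\hat m+1$. Then (2.3) holds if and only if $\mu_i^M=\lambda_1$ on $M$.*

**Proof:** Put $f=\lambda_m\circ F$, and for a direction $h$ put $G=(F'(p)h)_E$. By (2.1), $f'(p;h)=\lambda_i(G)$ for every $h$. Hence

$$\mu_i^M(G)=f^\diamond(p;h)\le f^\circ(p;h)\le\lambda_1(G),$$

where the last step uses Clarke's chain rule and (2.1). The right-hand side is the support function of the convex hull in (2.3). Since every element of $M$ is such a $G$ plus a multiple of $I$, the result follows. □

## 3. Subdifferentials at zero

Throughout this section $L$ is a system on a space $E$ of dimension $n$. For a vector $x$ we write

$$L(x)=\{H\in L:Hx=0\}.$$

**Lemma 3.1.** *Suppose $G\in L$ is nonzero and negative semidefinite, and $Gx=0$ for some $x\ne0$. Fix an index $i$.*

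(a) *If $H\in L(x)$ satisfies $\lambda_i(H)=0$, and the compression of $L$ to $\ker H$ is tight, then $\mu_i^L(G)=\lambda_1(G)=0$.*

(b) *If $\dim L(x)\ge2$, then some nonzero $H\in L(x)$ satisfies $\lambda_i(H)=0$.*

**Proof:** (a) Put $K=\ker H=\mathbf E_i(H)$, and let $j$ be the position of $i$ in its block. For $B\in L$, formula (2.1) gives

$$\mu_i^L(G)\ge\lim_{t\to0+}\{\lambda_i(t^{-1}H+B+G)-\lambda_i(t^{-1}H+B)\}=\lambda_j(B_K+G_K)-\lambda_j(B_K).$$

By tightness, the supremum of the right-hand side over $B$ is $\lambda_1(G_K)$. This is zero because $x\in K$.

(b) Join $G$ to $-G$ by a path in $L(x)\setminus\{0\}$. Since $\lambda_i(G)\le0\le\lambda_i(-G)$, the function $\lambda_i$ vanishes somewhere on the path. □

This suggests a definition. A nonzero semidefinite matrix $G\in L$ is *rigid* if its kernel is a line $\mathbf Rx$ and $L(x)=\mathbf RG$. If $G$ is positive semidefinite with kernel $\mathbf Rx$, then both matrices $G\pm\epsilon H$ are positive semidefinite for small $\epsilon$ exactly when $Hx=0$. Thus, up to sign, the rigid matrices are those of nullity one which span extreme rays of the cone of positive semidefinite matrices in $L$.

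**Proposition 3.2.** *If $G\in L$ is rigid and negative semidefinite, then $\mu_i^L(G)<\lambda_1(G)$ whenever $1<i<n$.*

**Proof:** Let the unit vector $x$ span $\ker G$. Consider the compact set of pairs $(H,y)$, where $H\in L$ has trace zero and norm one, and $y$ is a unit vector in $\mathbf E_i(H)$.

On this set we have $y^TGy<0$. Otherwise $y=\pm x$, so rigidity gives $H-\lambda_i(H)I=cG$ with $c\ne0$. Then $\lambda_i(cG)=0$, which is impossible for $1<i<n$.

By compactness, $y^TGy\le-\delta$ on the set, for some $\delta>0$. Positive scaling and shifts do not change $\mathbf E_i(H)$, so (2.1) gives $\lambda_i'(H;G)\le-\delta$ for every nonscalar $H\in L$. Any line $H+tG$ contains at most one scalar matrix. Integrating over $0\le t\le1$ gives $\mu_i^L(G)\le-\delta<0=\lambda_1(G)$. □

**Theorem 3.3 (Subdifferentials at zero).** *Suppose no compression $L_W$, with $W\subseteq E$ and $\dim W\ge3$, contains a rigid matrix. Then $L$ is tight.*

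**Proof:** We use induction on $n$, the case $n=1$ being trivial. The hypothesis passes to compressions, so we may assume that the compression of $L$ to every proper subspace is tight.

Fix an index $i$. The multiplicity of $\lambda_1$ is upper semicontinuous on $L$ and takes finitely many values, so it is locally constant on a dense subset. By continuity it is enough to prove $\mu_i^L(G)=\lambda_1(G)$ for $G$ in this subset. After a shift we may assume $\lambda_1(G)=0$. Let $K=\ker G$ have dimension $k$, and choose a nonzero $x\in K$.

If $k=n$ then $G=0$ and there is nothing to prove. Otherwise, by Lemma 3.1(a) and induction, we need only find a nonzero $H\in L(x)$ with $\lambda_i(H)=0$. If $k=n-1$, take $H=G$ when $i<n$ and $H=-G$ when $i=n$.

Suppose finally that $k\le n-2$. Since $\lambda_1=\lambda_k$ near $G$ in $L$, formula (2.1) shows that $B_K$ is scalar for every $B\in L$. The subspace $W=\mathbf Rx\oplus K^\perp$ has dimension at least three, and $G_W$ is negative semidefinite with kernel $\mathbf Rx$. It is not rigid, so $\dim L_W(x)\ge2$.

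If $B\in L$ satisfies $B_Wx=0$, then $x^TBx=0$, whence $B_K=0$. Thus $Bx$ is orthogonal to both $K$ and $K^\perp$, and so vanishes. Every element of $L_W(x)$ therefore comes from $L(x)$. Hence $\dim L(x)\ge2$, and Lemma 3.1(b) supplies $H$. □

The same ideas give the number of generic parameters needed at one given eigenvalue.

**Proposition 3.4.** *Let $n\ge3$ and $d\ge1$. For almost every $(G_1,\dots,G_d)\in(\mathbf S^n)^d$, the system $L=\operatorname{span}\{I,G_1,\dots,G_d\}$ contains a rigid matrix if $d\le n$, and is tight if $d\ge n+1$.*

**Proof:** Suppose $d\le n$. For almost every tuple, $\lambda_1(G_1)$ is simple, with eigenvector $x$, and the vectors $x,G_2x,\dots,G_dx$ are independent. Then $G_1-\lambda_1(G_1)I$ is rigid.

Suppose $d\ge n+1$. For almost every tuple $\dim L\ge n+2$, so $\dim L(x)\ge2$ for all $x$. By parametric transversality, for almost every tuple the map

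$$(c_0,c)\in\mathbf R\times(\mathbf R^d\setminus\{0\})\mapsto c_0I+\sum_jc_jG_j$$

is also transverse to each manifold of matrices of fixed rank. The tangent space of that manifold at $H$ consists of the matrices whose compression to $\ker H$ is zero. Hence $L_{\ker H}=\mathbf S(\ker H)$ for every nonzero singular $H\in L$. These full systems are tight, so Lemma 3.1 shows that $L$ is tight. □

## 4. Subdifferentials away from zero

We now let the base matrix be arbitrary, and obtain our main result.

**Theorem 4.1 (Exact chain rule).** *For a system $L\subset\mathbf S^N$ the following are equivalent.*

(i) *Formula (2.3) holds for every index $m$, for every continuously differentiable map $F$ whose tangent system at $p$ is $L$.*

(ii) *Formula (2.3) holds at $p=0$, for every index $m$, for each of the maps $H\in L\mapsto A+H$, with $A\in\mathbf S^N$.*

(iii) *No compression $L_W$ with $\dim W\ge3$ contains a rigid matrix.*

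**Proof:** If (iii) holds then every compression of $L$ is tight, by Theorem 3.3, and (i) follows from Lemma 2.4. Clearly (i) implies (ii).

If (iii) fails for a subspace $W$, let $A$ be the orthogonal projection onto $W$, and take $m=2$. Then $\mathbf E_m(A)=W$ and $\hat m=1$. Proposition 3.2 and Lemma 2.4 show that (ii) fails. □

We call such systems *exact*. For example, the diagonal matrices form an exact system in $\mathbf S^3$, since their extreme semidefinite elements have nullity two.

The diagonal matrices in $\mathbf S^4$ do not. Take

$$W=(1,1,1,1)^\perp,\qquad x=(1,1,1,-3),\qquad G=\operatorname{Diag}(1,1,1,-\tfrac13).$$

Then $G_W$ is positive semidefinite with kernel $\mathbf Rx$. A diagonal matrix $H$ with $H_Wx=0$ has $Hx\in W^\perp$, and so is a multiple of $G$. Thus $G_W$ is rigid. In particular, (2.3) fails for the second largest Laplacian eigenvalue of the complete graph on four vertices, under diagonal perturbations.

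Call a system $L$ *ample* if

$$\dim L_W\ge\dim W+2\quad\text{whenever }\dim W\ge3.\tag{4.2}$$

Since $\dim L_W(x)\ge\dim L_W-\dim W$, ample systems are exact. The bound (4.2) is precisely the one in a classical theorem of Hopf [13].

**Theorem 4.3 (Hopf).** *Let $n\ge3$, and suppose the symmetric bilinear map $\beta:\mathbf R^n\times\mathbf R^n\to\mathbf R^k$ satisfies $\beta(x,y)\ne0$ for all nonzero $x$ and $y$. Then $k\ge n+2$.*

**Corollary 4.4 (Coupled eigenvectors).** *Let $F$ be continuously differentiable. Suppose that for any nonzero orthogonal vectors $x,y\in\mathbf E_m(F(p))$ there is a direction $h$ with $x^T(F'(p)h)y\ne0$. Then (2.3) holds.*

**Proof:** Let $M$ be as in Lemma 2.4. Since $I\in M$, for any two nonzero vectors $x,y$ in the eigenspace some $H\in M$ has $x^THy\ne0$. For each subspace $W$ of dimension at least three, a basis of $M_W$ therefore defines a map as in Theorem 4.3. So $M$ is ample, and hence tight by Theorem 3.3. Now apply Lemma 2.4. □

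## 5. Triple eigenvalues

Three is the first multiplicity with an interior index. We next show that the rank condition at this multiplicity controls all the others, with one possible exception. The condition is

$$\dim L_W\ge5\quad\text{whenever }\dim W=3.\tag{5.1}$$

Cohomology has coefficients in $\mathbf Z/2$ unless we say otherwise. Let $\mathbf P$ be the projective space of $\mathbf R^n$. On $\mathbf P\times\mathbf P\times\mathbf P$, let $\gamma_1,\gamma_2,\gamma_3$ be the tautological line bundles, with first Stiefel-Whitney classes $t_1,t_2,t_3$. The cohomology ring is $(\mathbf Z/2)[t_1,t_2,t_3]/(t_1^n,t_2^n,t_3^n)$. Put

$$u_1=t_2+t_3,\qquad u_2=t_1+t_3,\qquad u_3=t_1+t_2,\qquad \Delta=u_1u_2u_3=\sum_{i\ne j}t_i^2t_j.$$

We write $h_j$ for the complete symmetric polynomial of degree $j$, and tensor products by juxtaposition.

Let $X$ be the submanifold of mutually orthogonal triples of lines. Over $X$, the spans $W$ of the triples define a bundle of rank six,

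$$\mathbf S(W)=\mathbf R^3\oplus\gamma_2\gamma_3\oplus\gamma_1\gamma_3\oplus\gamma_1\gamma_2.$$

**Lemma 5.2.** *Suppose the system $L\subset\mathbf S^n$ satisfies (5.1), and $r\ge2$. If the polynomial*

$$\Pi_r=u_1(u_2u_3)^r+u_2(u_1u_3)^r+u_3(u_1u_2)^r$$

*contains, modulo 2, a monomial in $t_1,t_2,t_3$ with all exponents less than $n$, then $\dim L\ge r+4$.*

**Proof:** Otherwise $L$ is spanned by $r+3$ matrices. Compressing them defines a bundle map $\mathbf R^{r+3}\to\mathbf S(W)$ over $X$. By the Thom-Porteous formula [18], the class of the locus where such a map has rank at most four is

$$\bar w_{r-1}^2+\bar w_{r-2}\bar w_r,\qquad\text{where }\bar w=w(\mathbf S(W))^{-1}.$$

The locus is empty by (5.1), so this class vanishes on $X$. Since $\bar w_j=h_j(u_1,u_2,u_3)$, the class is the Schur polynomial $s_{(r-1,r-1)}(u_1,u_2,u_3)$.

The manifold $X$ is the regular zero set of a section of $\gamma_2\gamma_3\oplus\gamma_1\gamma_3\oplus\gamma_1\gamma_2$, so it is dual to $\Delta$. Hence $\Delta\,s_{(r-1,r-1)}=0$ on $\mathbf P\times\mathbf P\times\mathbf P$. Since $u_1+u_2+u_3=0$, we also have $\Delta=\prod_{i<j}(u_i+u_j)$. The bialternant formula gives

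$$\Delta\,s_{(r-1,r-1)}=\sum_{i<j}(u_iu_j)^r(u_i+u_j)=\Pi_r,$$

contradicting the hypothesis on $\Pi_r$. □

**Proposition 5.3.** *If a system $L\subset\mathbf S^n$ satisfies (5.1), where $n\ge3$ and $n\ne8$, then $\dim L\ge n+2$.*

**Proof:** The case $n=3$ is the hypothesis.

*The case $n=4$.* Suppose $\dim L=5$. Then $L^\perp\subset\mathbf S^4$ also has dimension five. By Theorem 4.3 there are nonzero vectors $x,y$ with $x^TBy=0$ for all $B\in L^\perp$. Thus $L$ contains the nonzero matrix $xy^T+yx^T$. Its compression to $W=x^\perp$ vanishes, so $\dim L_W\le4$, a contradiction.

*Odd $n\ge5$.* Take $r=n-2$. Setting $t_3=0$ turns $\Pi_r$ into

$$t_2t_1^r(t_1+t_2)^r+t_1t_2^r(t_1+t_2)^r+(t_1+t_2)(t_1t_2)^r.$$

The coefficient of $t_1^{r+1}t_2^r$ is $r+2$, which is odd. Lemma 5.2 applies.

*The case $n=6$.* We have $\Pi_5=\Delta Q^4$, where $Q=\sum_{i<j}u_iu_j$ contains the monomial $t_1t_2$. All exponents in $Q^4$ are divisible by four, so $t_1^5t_2^4t_3^2$ arises only as $t_1t_3^2\cdot(t_1t_2)^4$. Lemma 5.2 gives $\dim L\ge9$.

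*Even $n\ge10$.* Suppose $L$ is spanned by $G_1,\dots,G_{n+1}$. Consider the compact semialgebraic set

$$Z=\{(\mathbf Rx,\mathbf Ry)\in\mathbf P\times\mathbf P:x^TG_jy=0\text{ for all }j\}.$$

We claim that $\gamma_1\gamma_2$ is trivial over $Z$.

Since $I\in L$, the pairs in $Z$ are orthogonal. Their preimage $Z'\subset X$ is the projective bundle of $(\gamma_1\oplus\gamma_2)^\perp$. Its cohomology is free over that of $Z$, with basis $1,t_3,\dots,t_3^{n-3}$. As $W^\perp$ has rank $n-3$, we have the relation

$$0=h_{n-2}(t_1,t_2,t_3)=t_3^{n-2}+(t_1+t_2)t_3^{n-3}+\cdots,$$

where the dots denote lower powers of $t_3$.

Over $Z'$, the space $L_W$ lies in $\mathbf R^3\oplus\gamma_2\gamma_3\oplus\gamma_1\gamma_3$, and by (5.1) it fills this bundle. The kernel of the resulting surjection from $\mathbf R^{n+1}$ has rank $n-4$ and total class $(1+u_1)^{-1}(1+u_2)^{-1}$. For $j\ge n-3$ we therefore have

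$$0=h_j(u_1,u_2)=(j+1)t_3^j+\binom{j+1}{2}(t_1+t_2)t_3^{j-1}+\cdots.$$

If $n\equiv0\pmod4$, take $j=n-3$. The binomial coefficient is odd, so the coefficient of $t_3^{n-4}$ gives $t_1+t_2=0$ on $Z$. If $n\equiv2\pmod4$, take $j=n-2$ and add the previous relation. The leading terms cancel and the binomial coefficient is even, so the coefficient of $t_3^{n-3}$ again gives $t_1+t_2=0$. This proves the claim.

Extend a nowhere vanishing section of $\gamma_1\gamma_2$ over $Z$ continuously to $\mathbf P\times\mathbf P$. Together with the sections $x^TG_jy$, it gives $n+2$ sections with no common zero. These define an axial map $\mathbf P\times\mathbf P\to\mathbf{RP}^{n+1}$, that is, a map which is nontrivial on the fundamental group of each factor. By the theorem of Adem, Gitler and James [2], such a map exists only if $\mathbf P$ immerses in $\mathbf R^{n+1}$.

The normal bundle of this immersion is an orientable plane bundle, since $n$ is even. Because $H^2(\mathbf P;\mathbf Z)=\mathbf Z/2$, it is either trivial or $2\gamma$, where $\gamma$ is the tautological bundle. As $T\mathbf P\oplus\mathbf R=n\gamma$, either $n\gamma$ or $(n+2)\gamma$ is stably trivial.

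By Adams [1, Theorem 7.4], $k\gamma$ is stably trivial only if $2^\phi$ divides $k$, where $\phi$ counts the integers in $[1,n-1]$ congruent to $0,1,2$ or $4$ modulo 8. But $2^\phi\ge2^{n/2-1}>n+2$, a contradiction. □

Call a system *stably exact* if all sufficiently close systems of the same dimension are exact.

**Theorem 5.4 (Stable exactness).** *For a system $L\subset\mathbf S^N$ other than $\mathbf RI$, the following are equivalent.*

(i) *$L$ is stably exact.*

(ii) *$L$ is ample.*

(iii) *$\dim L_W\ge5$ for every subspace $W$ of dimension three, and $\dim L_W\ge10$ for every subspace $W$ of dimension eight.*

**Proof:** Conditions (ii) and (iii) are equivalent by Proposition 5.3, applied to the compressions of $L$. Ampleness is an open condition, since rank is lower semicontinuous and Grassmannians are compact. Thus (ii) implies (i).

Suppose (ii) fails, so that $\dim L_W\le n+1$ for some $W$ of dimension $n\ge3$. Put $d=\dim L-1\ge1$ and $k=\min\{d,n\}$. Choose a basis $I,G_1,\dots,G_d$ of $L$ with $(G_j)_W=0$ for $j>k$. By Proposition 3.4, an arbitrarily small change in $G_1,\dots,G_k$ creates a rigid matrix in the compression to $W$. So (i) fails, by Theorem 4.1. □

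**Theorem 5.5 (Number of parameters).** *Let $N\ge3$.*

(a) *If $d+1\ge3N/2$, then $\operatorname{span}\{I,G_1,\dots,G_d\}$ is stably exact for almost every $(G_1,\dots,G_d)\in(\mathbf S^N)^d$.*

(b) *If $N=2^a+3$ with $a\ge3$, then every stably exact system other than $\mathbf RI$ has dimension at least $3N/2$.*

**Proof:** (a) Fix $n$ with $3\le n\le N$, and put $e=n(n+1)/2-1$. For a fixed subspace $W$ of dimension $n$, the traceless parts of the matrices $(G_j)_W$ form a $d\times e$ array. This array is a surjective linear function of the tuple. Condition (4.2) fails when it has rank at most $n$, which happens in codimension $(d-n)(e-n)$.

This codimension exceeds the dimension $n(N-n)$ of the Grassmannian. Indeed, for $n=3$ it is $2(d-3)\ge3N-8$, while for $n\ge4$ we have $e-n>n$ and $d>N$. The tuples failing (4.2) for some $W$ thus form a semialgebraic set of positive codimension.

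(b) Write $N=2b+3$, where $b\ge4$ is a power of two. Then $\Pi_{3b+1}=\Delta R^b$, with $R=\sum_{i<j}(u_iu_j)^3$. Each of the three terms of $R$ contains $(t_1t_2t_3)^2$ with coefficient 9, so $R^b$ contains $(t_1t_2t_3)^{2b}$.

All exponents in $R^b$ are divisible by four. Hence the monomial $t_1^{2b+2}t_2^{2b+1}t_3^{2b}$ arises in $\Delta R^b$ only as $t_1^2t_2\cdot(t_1t_2t_3)^{2b}$. Its exponents are less than $N$. Theorem 5.4 and Lemma 5.2 now give $\dim L\ge3b+5>3N/2$. □

## 6. Elliptic eigenvalues

Let $\mathcal V$ be a real Hilbert space. Consider bounded symmetric bilinear forms $a_q$ and $b_q$ on $\mathcal V$, continuously differentiable in norm for $q$ near a point $p$ of the Banach space $P$. Assume that $a_q$ is coercive, and that $b_q$ is represented by a compact positive semidefinite operator of infinite rank. The problem

$$a_q(u,v)=\kappa\,b_q(u,v)\quad\text{for all }v\in\mathcal V$$

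has eigenvalues $0<\kappa_1(q)\le\kappa_2(q)\le\cdots$. Fix $m$, put $\kappa=\kappa_m(p)$, and let $E$ be its eigenspace, with the inner product $b_p$. For $u,v\in E$ define

$$D(u,v)=a_p'(u,v)-\kappa\,b_p'(u,v)\in P^*.$$

**Theorem 6.1 (Variational eigenvalues).** *If $D(u,v)\ne0$ for all nonzero orthogonal $u,v\in E$, then*

$$\partial^\diamond\kappa_m(p)=\partial^{\rm cl}\kappa_m(p)=\operatorname{conv}\{D(u,u):u\in E,\ b_p(u,u)=1\}.$$

**Proof:** We use the standard reduction to finite dimensions. Let $\mathcal A_q$ and $\mathcal B_q$ represent the forms, and put $R_q=\mathcal A_q^{-1/2}$. The compact operator $T_q=R_q\mathcal B_qR_q$ is continuously differentiable in $q$, and its positive eigenvalues are the numbers $1/\kappa_j(q)$. The map $J=\kappa^{-1/2}\mathcal A_p^{1/2}|_E$ is an isometry from $E$ onto the eigenspace of $T_p$ for $1/\kappa$.

Let $\pi_q$ be the Riesz projection of $T_q$ for a small circle around $1/\kappa$. For $q$ near $p$ put

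$$U_q=\pi_qJ(J^*\pi_qJ)^{-1/2},\qquad F(q)=(U_q^*T_qU_q)^{-1}\in\mathbf S(E).$$

Then $F$ is continuously differentiable, $F(p)=\kappa I$, and $\kappa_m=\lambda_i\circ F$ near $p$ for a fixed index $i$.

Differentiating $U_q^*U_q=I$ shows that $F'(p)h=-\kappa^2J^*(T_p'h)J$. Differentiating $R_q\mathcal A_qR_q=I$, and using $\mathcal A_pu=\kappa\mathcal B_pu$ on $E$, gives

$$\langle(T_p'h)Ju,Jv\rangle=\kappa^{-1}\big(b_p'(u,v)-\kappa^{-1}a_p'(u,v)\big)h.$$

Thus $F'(p)h$ has the bilinear form $(u,v)\mapsto D(u,v)h$, and Corollary 4.4 applies. □

**Corollary 6.2 (Dirichlet eigenvalues).** *Let $\Omega\subset\mathbf R^s$ be bounded, open and connected, and let $m$ be any index. In each case below, the Clarke and Michel-Penot subdifferentials of the $m$th Dirichlet eigenvalue $\kappa_m$ both equal the convex hull of the stated functionals, as $u$ ranges over its eigenspace with the stated normalization.*

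(a) *For $-\Delta u+Vu=\kappa u$, as a function of $V\in L^\infty(\Omega)$:*

$$h\mapsto\int_\Omega hu^2,\qquad\int_\Omega u^2=1.$$

(b) *For $-\Delta u=\kappa\rho u$, as a function of $\rho\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}\rho>0$:*

$$h\mapsto-\kappa_m\int_\Omega hu^2,\qquad\int_\Omega\rho u^2=1.$$

(c) *If $\Omega$ is smooth, with outer normal $\nu$, for $-\Delta u=\kappa u$ on $(\mathrm{id}+\theta)(\Omega)$, as a function of $\theta\in C_b^1(\mathbf R^s;\mathbf R^s)$ at $\theta=0$:*

$$h\mapsto-\int_{\partial\Omega}(\partial_\nu u)^2\,h\cdot\nu,\qquad\int_\Omega u^2=1.$$

**Proof:** Take $\mathcal V=H_0^1(\Omega)$. In (a), add a constant to $V$ to make the form coercive. In (a) and (b), $D(u,v)$ is a nonzero multiple of $h\mapsto\int_\Omega huv$. Eigenfunctions are continuous in $\Omega$. So if $D(u,v)=0$ and $u\ne0$, then $v$ vanishes on the nonempty open set $\{u\ne0\}$. But a solution of $|\Delta v|\le C|v|$ on a connected open set which vanishes on a nonempty open subset is zero, by unique continuation [14, Section 17.2]. Theorem 6.1 therefore applies.

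In (c), pull the forms back to $\Omega$. Their coefficients are smooth functions of the Jacobian matrix of $\theta$, and Hadamard's formula [11, Section 2.5] reads

$$D(u,v)h=-\int_{\partial\Omega}\partial_\nu u\,\partial_\nu v\;h\cdot\nu.$$

If this functional is zero, one of the two normal derivatives vanishes on a nonempty open part of the boundary. The corresponding eigenfunction extends by zero to a solution across that part. It is therefore zero, again by unique continuation, and Theorem 6.1 applies. □

**Corollary 6.3 (Critical domains).** *A smooth bounded connected domain $\Omega\subset\mathbf R^s$ is Clarke critical for $|\Omega|^{2/s}\kappa_m(\Omega)$, under the variations in (c), if and only if there are eigenfunctions $u_1,\dots,u_k$ for $\kappa_m(\Omega)$ with*

$$\sum_j(\partial_\nu u_j)^2=1\quad\text{on }\partial\Omega.$$

*The same condition characterizes Michel-Penot criticality.*

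**Proof:** Apply Theorem 6.1 after multiplying $a_\theta$ by the volume factor. This changes $D(u,v)$ only by a positive factor when $u$ and $v$ are orthogonal. Up to that factor, both subdifferentials are the convex hull of the functionals

$$h\mapsto\int_{\partial\Omega}\Big(\frac{2\kappa_m}{s|\Omega|}-(\partial_\nu u)^2\Big)h\cdot\nu,\qquad\int_\Omega u^2=1.$$

If zero lies in this set, rescaling the eigenfunctions gives the stated identity.

Conversely, the identity provides a convex combination of the functions $(\partial_\nu u)^2$, with $u$ normalized, which is constant on $\partial\Omega$. Rellich's identity $\int_{\partial\Omega}(\partial_\nu u)^2\,x\cdot\nu=2\kappa_m$, together with $\int_{\partial\Omega}x\cdot\nu=s|\Omega|$, shows that the constant is $2\kappa_m/(s|\Omega|)$. □

## 7. Comparison with earlier results

The main theorem of [12] says that the system $\mathbf S^N$ is exact. The majorant (2.2), and the passage to an eigenspace in Lemma 3.1(a), come from that paper. Its Section 6, following Cox [7] (see also [8]), treats composite functions, with equality at the two ends of a block and an inclusion elsewhere. The same distinction appears in the general framework of Petrides and Tewodrose [17], whose converse statements assume a spectral gap. Vinokurov [19] gives the Clarke formula on spaces of self-adjoint operators, and transfers it to parametrized problems by an inclusion. El Soufi and Ilias [9] relate the boundary identity of Corollary 6.3 to a different notion of criticality, again with a converse at the ends of a block. To our knowledge, the characterizations in Theorems 4.1 and 5.4, and the interior cases of Section 6, are new.

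The usual way to treat interior indices is to assume that the compressed tangent system is all of $\mathbf S(E)$. This is essentially Arnold's transversality hypothesis [5, 10], which also underlies the Morse theory of Berkolaiko and Zelenko [3]. It cannot give Corollary 6.2. On the ball in $\mathbf R^4$, the quadratic spherical harmonics give nine independent Dirichlet eigenfunctions with a common eigenvalue. The products of their normal derivatives are restrictions of quartic forms, so they span at most 35 dimensions, whereas $\dim\mathbf S^9=45$.

Condition (iii) of Theorem 4.1 has a familiar meaning in semidefinite programming. Pataki [16] showed that, with enough parameters, extreme optimal solutions have multiple eigenvalues. Theorem 4.1 says that such coalescence at the edge of the spectrum, in every compression, is equivalent to exactness of the chain rule in the interior. The pattern of Theorem 5.5, a dimension count matched by a parity obstruction in special dimensions, is familiar from phase retrieval [6].

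Two questions remain. We do not know whether dimension eight can be omitted from Theorem 5.4. Also, our characterizations concern both equalities in (2.3), and we have not characterized the systems for which the Clarke formula alone holds.

Finally, [12] ends by deriving the isotonicity of eigenvalues from the subdifferential formula. On an exact system $L$ the converse holds for each single eigenvalue. Suppose $G\in L$, and for one index $m$,

$$\lambda_m(H+G)\ge\lambda_m(H)\quad\text{for all }H\in L.$$

Then $\lambda_1(-G)=\mu_m^L(-G)\le0$, so $G$ is positive semidefinite.
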